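# Existence of random matrices with elliptical or skewed rows and Archimedean copulas dependent on decision variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dependence between the rows of a joint chance constraint is often modelled by assuming that $Vx$ has a Gumbel–Hougaard copula whose parameter may depend on the decision $x$. We ask when a random matrix $V$ with this property exists. For elliptical rows, we prove that the assumption forces the independence copula as soon as it holds on a segment joining two linearly independent decisions. No condition on moments or on the parameter function is needed. The same holds for skewed generalized hyperbolic rows with $\chi,\psi>0$. For Gaussian rows, we classify the strict Archimedean models that are constant on an open set or defined near the origin. Apart from independence, only a constant Frank copula between two rows can occur. It does occur, and its largest admissible parameter with $N$ decision variables has exact order $\sqrt N\,2^{-N/2}$.

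## 1 Introduction

A linear program with a joint chance constraint has the form
$$\min c^Tx\quad\text{s.t.}\quad \mathbb P(Vx\le D)\ge p,\ \ x\in X,$$
where $X\subseteq\mathbb R^N$ is convex, $D\in\mathbb R^K$ is deterministic and $V=[v_1,\dots,v_K]^T$ is a random matrix. Throughout, $K,N\ge2$. If $C_x$ denotes the copula of $Vx$, then
$$\mathbb P(Vx\le D)=C_x\big(\mathbb P(v_1^Tx\le D_1),\dots,\mathbb P(v_K^Tx\le D_K)\big).\tag{1}$$

Henrion and Strugarek [7] used copulas for constraints with a random right-hand side. There the copula belongs to one fixed random vector, so every choice is legitimate. For a random matrix, Houda and Lisser [8] took Gaussian rows and a fixed Archimedean copula, and Cheng, Houda and Lisser [1] treated elliptical rows. The usual choice is the Gumbel–Hougaard copula
$$G_\kappa(u)=\exp\Big(-\Big[\sum_i(-\ln u_i)^{1/\kappa}\Big]^\kappa\Big),\qquad 0<\kappa\le1,\tag{2}$$
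where $\kappa=1$ means independence. Nguyen, Lisser and Liu [12] allowed $\kappa$ to depend on $x$. Zhang and Lisser [16] also admitted domains containing the origin and generalized hyperbolic (GH) rows. The Gumbel–Hougaard assumption remains in use; see Madani, Lisser and Toffano [9].

These models prescribe the law of $Vx$ separately for each $x$. Each such law exists by Sklar's theorem, but all of them must come from a single matrix. *For which functions $\kappa$ does this matrix exist?* We are not aware of earlier work on this question.

The answer is $\kappa\equiv1$, both for elliptical rows (Theorem 4) and for GH rows with $\chi,\psi>0$ (Theorem 6). The model cannot be repaired by making $\kappa$ constant, by restricting decisions to a small part of an orthant, or by changing the elliptical generators.

We then ask whether another Archimedean copula can be used. For Gaussian rows, under either of two natural hypotheses, only a constant bivariate Frank copula survives (Theorem 8). We construct such matrices and find the exact order of the strongest dependence they allow (Theorem 12).

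The closest earlier results concern symmetry and compatibility of copulas. Frank [5] determined the Archimedean copulas whose survival copula is Archimedean, and Mai [10] discussed the loss of radial symmetry in higher dimensions. These results apply when both $x$ and $-x$ are admissible decisions, but not on a short segment. Dawid [3] showed that infinitely extendible spherical matrices are Gaussian mixtures; see also Dümbgen and Zerial [4]. This is the qualitative reason why the Frank parameter must vanish as $N\to\infty$. Dimension thresholds for other compatibility problems were found by Perlman and Wellner [13] and by Wang and Zhang [15]. Our starting point, that moments of $Vx$ are polynomials in $x$, is the classical moment condition for the Radon transform [6].

Section 2 treats elliptical rows and Section 3 treats skewed rows. Section 4 deals with Archimedean copulas and Gaussian rows. Section 5 gives examples about the hypotheses, and Section 6 concludes. Technical lemmas are proved in the appendices.

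## 2 Non-existence with elliptical distributions

We first reduce the problem to $2\times2$ matrices. Rows with all moments finite are handled by analytic continuation in $x$, and the others by a tail argument.

### 2.1 Preliminaries

**Definition 1.** A random vector is *elliptical* if it has the law of $\mu+AZ$, where $\Sigma=AA^T$ is positive definite, the law of $Z$ is orthogonally invariant, and $\mathbb P(Z=0)=0$.

The last condition makes the projections continuous, so that $C_x$ is unique. Different rows may have different laws of $Z$. For $x\ne0$ put
$$\sigma_i(x)=\sqrt{x^T\Sigma_ix},\qquad \xi_i(x)=\frac{(v_i-\mu_i)^Tx}{\sigma_i(x)}.$$
The distribution function $F_i$ of $\xi_i(x)$ is continuous, symmetric and independent of $x$. The copula $C_x$ is the joint distribution function of the variables $U_i(x)=F_i(\xi_i(x))$. It is continuous in $x$, and
$$C_{tx}=C_x\quad(t>0),\qquad C_{-x}=\widehat C_x,\tag{3}$$
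where $\widehat C$ denotes the survival copula.

Let $M(u,v)=\min(u,v)$ and $\Delta_\kappa=M-G_\kappa$. We use formula (2) for all $\kappa>0$, although it is not a copula for $\kappa>1$. The function $\Delta_\kappa$ vanishes on the boundary of the unit square. In the interior, with $s=-\ln\min(u,v)$ and $t=-\ln\max(u,v)$,
$$\Delta_\kappa(u,v)=e^{-s}\big(1-e^{-s\,w_\kappa(t/s)}\big),\qquad w_\kappa(\rho):=(1+\rho^{1/\kappa})^\kappa-1.\tag{4}$$
Let $0<\kappa<1$, $q=1/\kappa-1$ and $c_\kappa=2^\kappa-1$. Concavity gives $c_\kappa\rho^{1/\kappa}\le w_\kappa(\rho)\le\kappa\rho^{1/\kappa}$ on $[0,1]$, and hence
$$e^{-s}(t/s)^q(1-e^{-c_\kappa t})\le\Delta_\kappa(u,v)\le\kappa\, e^{-s}(t/s)^q\,t.\tag{5}$$
Since $-(1-a)\ln(1-a)\le a$ and $-\ln(1-a)/a$ is increasing, (5) implies
$$\Delta_\kappa(1-a,1-b)\le\kappa\,a\,(a/b)^q,\qquad 0<a\le b<1.\tag{6}$$

### 2.2 Reformulation of the existence problem

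Suppose that $C_x=G_{\kappa(x)}$ on a segment with linearly independent endpoints, and that $\kappa\not\equiv1$. Keep two rows, subtract their location vectors, and restrict them to the plane spanned by the segment. The new rows are elliptical, and their copula has the same parameter $\kappa(x)$. This parameter is continuous, because $C_x(\frac12,\frac12)=2^{-2^{\kappa(x)}}$. It therefore suffices to refute the following statement.

**Assumption 1.** $K=N=2$, $\mu_1=\mu_2=0$, and $C_x=G_{\kappa(x)}$ with $0<\kappa(x)<1$ on an open arc $I$ of the unit circle $\mathbb S^1$.

When both rows have moments of all orders, define for $j\ge1$
$$S_j(x)=\mathbb E[\xi_1(x)^j\xi_2(x)],\qquad d_j(\kappa)=\iint ja^{j-1}\Delta_\kappa(F_1(a),F_2(b))\,da\,db.$$
Then $S_j=P_j/(\sigma_1^j\sigma_2)$, where $P_j$ is a homogeneous polynomial of degree $j+1$.

Hoeffding's identity [2] states that, for polynomials $f,g$ and a pair with copula $C$,
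$$\operatorname{Cov}(f(\xi_1),g(\xi_2))=\iint f'(a)g'(b)\big[C(F_1(a),F_2(b))-F_1(a)F_2(b)\big]\,da\,db.\tag{7}$$
Put $m=\int_0^1F_1^{-1}F_2^{-1}\,du>0$. By (7),
$$\Theta(x):=m-S_1(x)=\iint(M-C_x)(F_1(a),F_2(b))\,da\,db\ge0.$$
Under the copula $M$, moments of odd total degree vanish by symmetry. Assumption 1 therefore gives
$$\Theta(x)=d_1(\kappa(x)),\qquad S_j(x)=-d_j(\kappa(x))\quad(j\text{ even}),\qquad x\in I.\tag{8}$$

### 2.3 Properties of $d_j(\kappa)$

The next two lemmas are proved in Appendix A.

**Lemma 1.** Every $\kappa_0>0$ has a complex neighborhood on which $\Delta_\kappa(u,v)$ is holomorphic in $\kappa$ and satisfies $|\Delta_\kappa(u,v)|\le C[uv(1-u)(1-v)]^\eta$ for some constants $C,\eta>0$.

**Lemma 2.** Suppose that both rows have moments of all orders.

1. Each $d_j$ is real analytic on $(0,\infty)$.
2. $d_1'>0$ and $d_1(0+)=0$. For every copula $C\neq M$, the number $\iint(M-C)(F_1,F_2)$ lies in the range of $d_1$.
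3. $d_1(1)=m$, $d_2(1)=0$ and $d_2(2)>0$.
4. $|d_2|\le C\,d_1^{3/4}$ on $(0,1]$ for some constant $C$.
5. If $0<\kappa<1$, then $d_j(\kappa)<0$ for all large even $j$.

### 2.4 Rows with an infinite moment

The copula $G_\kappa$ couples upper extremes much more tightly than lower ones. A heavy-tailed row can be extreme in both senses at nearby decisions, and this conflicts with linearity in $x$.

**Lemma 3.** Under Assumption 1, elliptical rows have moments of all orders.

*Proof.* Suppose that $v_1$ has an infinite moment. After a linear change of $x$, we may take $\Sigma_1$ to be the identity. Choose linearly independent $x_1,x_3$ in a short subarc of $I$. Choose $\alpha\in(0,1)$ with $\alpha\sigma_2(x_1)<(1-\alpha)\sigma_2(x_3)$, and put $x_2=\alpha x_1+(1-\alpha)x_3$. There are $L>1$ and an arc $\Gamma$ of unit vectors $e$ such that
$$e^Tx_1\le-\|x_1\|/L,\qquad e^Tx_2\le-\|x_2\|/L,\qquad e^Tx_3\ge\|x_3\|/L.$$

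Let $T(R)=\mathbb P(\|v_1\|>R)$. If $T(LR)/T(R)\to0$, all moments would be finite. So this ratio is bounded below along a sequence $R_n\to\infty$. Put $\varepsilon_n=F_1(-R_n)\le T(R_n)$. By rotation invariance, the event
$$B_n=\{\|v_1\|>LR_n,\ v_1/\|v_1\|\in\Gamma\}$$
has probability at least $c\,\varepsilon_n$ for some $c>0$. On $B_n$ we have $U_1(x_1)\le\varepsilon_n$, $U_1(x_2)\le\varepsilon_n$ and $U_1(x_3)\ge1-\varepsilon_n$.

Fix $\ell\ge1$. For large $n$, choose $Q>0$ with $F_2(-Q)=\ell\varepsilon_n$. At least one of the inequalities
$$U_2(x_1)\le\ell\varepsilon_n,\qquad U_2(x_2)\ge\tfrac12,\qquad U_2(x_3)\le1-\ell\varepsilon_n$$
holds. Indeed, if the first and third fail, then $v_2^Tx_2>Q[(1-\alpha)\sigma_2(x_3)-\alpha\sigma_2(x_1)]>0$. Writing $\kappa_j=\kappa(x_j/\|x_j\|)$ and using (5) and (6), we obtain
$$c\,\varepsilon_n\le(\ell\varepsilon_n)^{2^{\kappa_1}}+\Delta_{\kappa_2}(\varepsilon_n,\tfrac12)+\Delta_{\kappa_3}(1-\varepsilon_n,1-\ell\varepsilon_n)\le o(\varepsilon_n)+\ell^{\,1-1/\kappa_3}\varepsilon_n.$$
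This is false for large $\ell$. The same argument applies to $v_2$. ∎

### 2.5 Non-existence of $V$ under elliptical distributions

**Theorem 4.** Let $V$ have elliptical rows, and let $x',x''$ be linearly independent. If $C_x=G_{\kappa(x)}$ on the segment $[x',x'']$ for some function $\kappa$ with values in $(0,1]$, then $\kappa\equiv1$.

*Proof.* Suppose that Assumption 1 holds. By Lemma 3, all moments are finite. By Lemma 2(1) and (2), the function $\tilde\kappa=d_1^{-1}\circ\Theta$ is defined, analytic and even on $\Omega=\{x\in\mathbb S^1:\Theta(x)>0\}$. It equals $\kappa$ on $I$. Let $J$ be the component of $\Omega$ containing $I$. Analytic continuation of (8) gives
$$S_j=-d_j\circ\tilde\kappa\quad\text{on }J,\qquad j\text{ even}.\tag{9}$$

*Case 1: $J=\mathbb S^1$.* The left side of (9) is odd in $x$ and the right side is even. Both vanish, which contradicts Lemma 2(5).

*Case 2: $J$ is an arc with endpoints $y,y'$.* The function $\Theta$ vanishes at both endpoints, and $y\neq y'$ because $\Theta$ is even. Since $\tilde\kappa\to0$ at the endpoints, $\tilde\kappa(J)$ is a nondegenerate interval. By Lemma 2(1) and (3), the cubic form $P_2$ is not identically zero.

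We claim that $P_2$ has a triple zero at $y$. The analytic function $\Theta\ge0$ vanishes to even order at $y$ and $y'$. By Lemma 2(4), $P_2$ vanishes there to order at least two. A nonzero binary cubic cannot have double zeros on two distinct lines, so $y'=-y$.

If $\Theta$ has order at least four at $y$, Lemma 2(4) proves the claim. If it has order two, then $S_2/\Theta$ extends continuously to $\pm y$, with opposite values. Choose $x_n\to y$ and $x_n'\to-y$ in $J$ with $\tilde\kappa(x_n)=\tilde\kappa(x_n')$. By (9), the two values are also equal. They are therefore zero, and the claim follows.

Rotate coordinates so that $J$ is the upper half circle. Then $P_2(t,1)$ is a constant $\beta\neq0$. At $x=(t,1)$, the functions
$$Q_1(t):=\frac1{S_2^2}=\frac{\sigma_1^4\sigma_2^2}{\beta^2},\qquad Q_2(t):=\frac{S_1^2}{S_2^2}=\frac{P_1^2\sigma_1^2}{\beta^2}$$
are polynomials in $t$. Since $S_1(y)=m$, both have degree six, and
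$$Q_2(t)/Q_1(t)\to m^2\ne0\qquad\text{as }|t|\to\infty,\ t\in\mathbb C.\tag{10}$$

Let $R(z_1,z_2)$ be the resultant of $Q_1-z_1$ and $Q_2-z_2$ with respect to $t$. It vanishes exactly when these polynomials have a common complex root. By (9), the meromorphic function
$$\kappa\mapsto R\big(d_2(\kappa)^{-2},\,(m-d_1(\kappa))^2d_2(\kappa)^{-2}\big)$$
vanishes on $\tilde\kappa(J)$, and hence identically. So for every $\kappa\neq1$ close to $1$ there is $t_\kappa\in\mathbb C$ with
$$Q_1(t_\kappa)=d_2(\kappa)^{-2},\qquad Q_2(t_\kappa)/Q_1(t_\kappa)=(m-d_1(\kappa))^2.$$
Let $\kappa\to1$. By Lemma 2(3), $|t_\kappa|\to\infty$ while the ratio tends to $0$. This contradicts (10). ∎

**Corollary 1.** Let $X$ be convex and not contained in a line through the origin. If $V$ has elliptical rows and satisfies the Gumbel–Hougaard hypothesis [16, Assumption 1] on $X$, then $\kappa=1$ on $X\setminus\{0\}$.

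**Remark 1.** Inserting $G_{\kappa(x)}$ into the right side of (1) still defines a deterministic constraint, and we make no claim about its convexity. Nor do we exclude fitting $\kappa(x)$ so that (1) is correct for one fixed $D$. Theorem 4 says that $G_{\kappa(x)}$ is not the copula of $Vx$, so the formula cannot be exact for all $D$.

## 3 Extension of non-existence to skewed distributions

For skewed rows, the law of $\xi_i(x)$ varies with $x$. We show that its quantiles vary analytically, which allows the continuation argument to proceed.

**Definition 2.** A *GH vector* with $\chi,\psi>0$ has the law of $\mu+W\gamma+\sqrt W AZ$. Here $\Sigma=AA^T$ is positive definite, $Z$ is standard Gaussian, and $W$ is independent of $Z$ with density proportional to $w^{\lambda-1}e^{-(\chi/w+\psi w)/2}$, $\lambda\in\mathbb R$.

This class includes the hyperbolic and normal inverse Gaussian laws. Let $\Phi$ be the standard normal distribution function. The variable $\xi_i(x)$ has distribution function $F_{i,x}=F_i(\cdot\,;\phi_i(x))$, where
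$$F_i(t;\phi)=\mathbb E\,\Phi\big((t-\phi W_i)/\sqrt{W_i}\big),\qquad\phi_i(x)=\gamma_i^Tx/\sigma_i(x).$$
With $U_i(x)=F_{i,x}(\xi_i(x))$, property (3) and the reduction to Assumption 1 are unchanged. The following lemma is proved in Appendix B.

**Lemma 5.** Fix $\phi_0\in\mathbb R$ and define $T_i$ by $F_i(T_i(a,\phi);\phi)=F_i(a;\phi_0)$. There is a complex disc around $\phi_0$, independent of $a\in\mathbb R$, on which $T_i$ and $\partial_aT_i$ are holomorphic in $\phi$, with $|T_i|\le2(1+|a|)$ and $|\partial_aT_i|\le2$.

**Theorem 6.** Theorem 4 also holds when the rows are GH vectors with $\chi_i,\psi_i>0$ and arbitrary $\lambda_i,\gamma_i$.

*Proof.* Suppose that Assumption 1 holds. There are $0<\alpha\le\beta$ such that, for all large $R$ and all unit $x$,
$$\mathbb P(\|V\|\ge R)\le e^{-\alpha R},\qquad\mathbb P(v_i^Tx\le-R)\ge e^{-\beta R}.\tag{11}$$
The first bound holds because $W_i$ has an exponential moment. For the second, restrict to the event that $W_i\in[R,R+1]$ and the Gaussian factor is below $-C\sqrt R$, with $C$ large.

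For $j,k\ge0$ put
$$d_{jk}(x,\kappa)=\iint a^jb^k\Delta_\kappa(F_{1,x}(a),F_{2,x}(b))\,da\,db,$$
and define $e_{jk}(x)$ in the same way with $M-C_x$ in place of $\Delta_\kappa$. Near a point $x_0$, change variables by the maps $T_i(\cdot,\phi_i(x))$ based at $\phi_i(x_0)$. Lemmas 1 and 5 then show that $d_{jk}$ is jointly analytic on $\mathbb S^1\times(0,\infty)$. By (7),
$$(j+1)(k+1)\,e_{jk}(x)=\int_0^1(F_{1,x}^{-1})^{j+1}(F_{2,x}^{-1})^{k+1}du-\mathbb E[\xi_1(x)^{j+1}\xi_2(x)^{k+1}],$$
so $e_{jk}$ is analytic by Lemma 5.

The proof of Lemma 2(2) does not use symmetry. Hence the equation $d_{00}(x,\tilde\kappa(x))=e_{00}(x)$ defines an analytic function $\tilde\kappa$ on $\{e_{00}>0\}$. Let $J$ be the component of this set containing $I$. By continuation, $d_{jk}(x,\tilde\kappa(x))=e_{jk}(x)$ on $J$ for all $j,k$.

Thus all moments of the continuous, exponentially decaying function $(G_{\tilde\kappa(x)}-C_x)(F_{1,x}(a),F_{2,x}(b))$ vanish. Its Fourier transform is analytic, and is therefore zero. It follows that $C_x=G_{\tilde\kappa(x)}$ on $J$.

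Suppose that $J$ has an endpoint $y$. Then $C_y=M$, so $U_1(y)=U_2(y)$ almost surely. Let $L=2\beta/\alpha$, and take $x\in J$ with $\|x-y\|\le1/(2L^2)$. Put $\varepsilon=\mathbb P(v_1^Tx\le-R)$. By (11), the event $\{v_1^Tx\le-R,\ \|V\|\le LR\}$ has probability at least $\varepsilon-\varepsilon^2$. On this event, (11) gives successively
$$v_1^Ty\le-\frac R2,\quad U_2(y)=U_1(y)\le e^{-\beta R/L},\quad v_2^Ty\le-\frac RL,\quad v_2^Tx\le-\frac R{2L},\quad U_2(x)\le\varepsilon^{1/L^2}.$$
Hence $C_x(\varepsilon,\varepsilon^{1/L^2})\ge\varepsilon-\varepsilon^2$. But the left side equals $\varepsilon^{1+w_{\tilde\kappa(x)}(L^{-2})}$, which is $o(\varepsilon)$ as $R\to\infty$.

Therefore $J=\mathbb S^1$. For $x\in I$, evaluating $C_{-x}=\widehat C_x$ on the diagonal gives
$$u^{2^{\tilde\kappa(-x)}}=2u-1+(1-u)^{2^{\kappa(x)}}.$$
Dividing by $u$ and letting $u\to0$ yields $2^{\kappa(x)}=2$, a contradiction. ∎

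## 4 Archimedean copulas with Gaussian distributions

We now allow an arbitrary strict Archimedean copula $\psi_x^{-1}(\sum_i\psi_x(u_i))$, as in [16, Section 2.2], and take Gaussian rows with positive definite covariance matrices.

### 4.1 Classification of the generators

The *Frank copula* is
$$\mathcal F_\theta(u,v)=-\frac1\theta\ln\Big(1-\frac{(1-e^{-\theta u})(1-e^{-\theta v})}{1-e^{-\theta}}\Big),\qquad\mathcal F_0(u,v)=uv.$$
We use the following standard facts [11, Chapter 4]. The copula $\mathcal F_\theta$ equals its survival copula, increases with $\theta$, and tends to $M$ as $\theta\to\infty$. Reflecting one variable changes $\theta$ into $-\theta$. The density $c_\theta(u,v)$ is jointly analytic on $\mathbb R\times[0,1]^2$.

**Proposition 7** (Frank [5])**.** If a bivariate copula and its survival copula are both strict Archimedean, then the copula is $\mathcal F_\theta$ for some $\theta\in\mathbb R$.

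For standard normal $\xi_1,\xi_2$ with copula $\mathcal F_\theta$, put
$$m_k(\theta)=\mathbb E[\xi_1^k\xi_2]=\mathbb E[\xi_1\xi_2^k],\qquad r_\theta(a)=\mathbb E[\xi_2\mid\xi_1=a].$$
Each $r_\theta$ is bounded, and $\theta\mapsto r_\theta\in L^2(d\Phi)$ is analytic. As $\theta\to\infty$, we have $\mathbb E(\xi_1-\xi_2)^2\to0$, so $r_\theta$ tends to the identity function in $L^2(d\Phi)$. The functions $m_k$ are odd and analytic, and they vanish for even $k$. By (7), $m_1$ is strictly increasing.

**Theorem 8.** Let the rows be Gaussian, and let $C_x$ be strict Archimedean for all $x\in X\setminus\{0\}$. Suppose that either

- (a) $X$ has interior points and $C_x$ does not depend on $x$; or
- (b) the origin is an interior point of $X$.

Then either every $C_x$ is the independence copula, or $K=2$, the matrices $\Sigma_1,\Sigma_2$ are proportional, and $C_x=\mathcal F_\theta$ for all $x\ne0$ with one constant $\theta\neq0$.

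*Proof.* In case (a), each moment of $\xi(x)$ is analytic on the connected set $\mathbb R^N\setminus\{0\}$ and constant on an open subset. Laws with Gaussian margins are determined by their moments, so $C_x$ is the same for all $x\neq0$. Thus in both cases $C_x$ is strict Archimedean for all $x\ne0$. By (3) and Proposition 7, its bivariate margins are $\mathcal F_{\theta(x)}$, with $\theta(-x)=\theta(x)$.

Let $K\ge3$. A bivariate margin determines the generator up to a factor. So the trivariate margin of $C_x$ is the trivariate Frank copula, and it equals its survival copula. For $\theta\ne0$ and $b=1-e^{-\theta}$, its density is
$$\frac{\theta^2e^{-\theta(u_1+u_2+u_3)}}{b^2}\cdot\frac{1+z}{(1-z)^3},\qquad z=b^{-2}\prod_{i=1}^3(1-e^{-\theta u_i}).$$
The values at $(0,0,0)$ and $(1,1,1)$ are $\theta^2/b^2$ and $(1+b)\theta^2/b^2$. These differ, so $\theta(x)=0$.

Let $K=2$. The function $\theta(x)=m_1^{-1}(S_1(x))$ is continuous. Suppose that it is not constant. Restricting to a plane, we may assume that $N=2$ and that its range is a nondegenerate interval.

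*Case 1: $\sigma_1^2$ and $\sigma_2^2$ are not proportional.* They are then coprime irreducible polynomials. For odd $k$, both $\sigma_1^k\sigma_2\,m_k(\theta(x))$ and $\sigma_1\sigma_2^k\,m_k(\theta(x))$ are polynomials. Hence $\sigma_1^{k-1}$ divides the first, and $\sigma_1\sigma_2\,m_k(\theta(x))$ is a quadratic form for every $k$.

A binary quadratic form is determined by its values at three pairwise independent points, and polynomials are dense in $L^2(d\Phi)$. So all the functions $r_{\theta(x)}$ lie in the span of three of them. By analyticity, this span contains every $r_\theta$. Being closed, it contains the identity function. This is impossible, because it consists of bounded functions.

*Case 2: $\sigma_1^2$ and $\sigma_2^2$ are proportional.* After scaling the rows and changing coordinates, we may assume that $\sigma_i(x)=\|x\|$ and that $m_1(\theta(x))=\alpha+\beta\cos2t$ at $x=(\cos t,\sin t)$, with $\beta\neq0$. Then $m_3(\theta(x))$ is the restriction of a quartic form and is even in $t$. It is therefore a polynomial of degree at most two in $m_1(\theta(x))$.

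This relation extends to all real $\theta$, and oddness gives $m_3=c\,m_1$. Letting $\theta\to\infty$ gives $c=3$. On the other hand, $c_\theta=1+\frac\theta2(2u-1)(2v-1)+O(\theta^2)$, so letting $\theta\to0$ gives
$$c=\mathbb E[\xi^3\Phi(\xi)]\big/\mathbb E[\xi\Phi(\xi)]=5/2.$$

Both cases are impossible, so $\theta$ is constant. If $\theta\ne0$, then $\sigma_1\sigma_2=P_1/m_1(\theta)$ is a polynomial. Unique factorization shows that $\Sigma_1$ and $\Sigma_2$ are proportional. ∎

### 4.2 Threshold for the Frank parameter

An affine change reduces the remaining case to standard Gaussian rows. Let $\mathcal T_N$ be the set of $\theta$ for which some $2\times N$ matrix with $\mathcal N(0,I_N)$ rows has $C_x=\mathcal F_\theta$ for all $x\neq0$. This set is symmetric, and deleting a column shows that $\mathcal T_{N+1}\subseteq\mathcal T_N$.

Let $N=2n+1$. On $\mathbb R^2$ define
$$\mathcal L=y\cdot\nabla-\nabla^2,\qquad\mathcal A_n=\prod_{j=1}^n\Big(1+\frac{\mathcal L}{2j-1}\Big),\qquad\mathcal M_\rho f(y)=\mathbb Ef\big(\rho y+\sqrt{1-\rho^2}\,Z\big),$$
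where $\nabla^2$ is the Laplacian and $Z$ is standard Gaussian. On Hermite polynomials of degree $d$, the operators $\mathcal L$ and $\mathcal M_\rho$ act as multiplication by $d$ and $\rho^d$. Put
$$f_\theta(y)=c_\theta(\Phi(y_1),\Phi(y_2)),\qquad h_\theta=\mathcal A_nf_\theta.$$
The function $h_\theta$ is bounded and continuous, since each term differentiated in $y_i$ contains a factor $\Phi'(y_i)$.

**Lemma 9.** If $h_\theta\ge0$, then $\theta\in\mathcal T_{2n+1}$. If $\theta\in\mathcal T_{2n+1}$, then $\mathbb Eh_\theta(\xi w)\ge0$ for every unit $w\in\mathbb R^2$, where $\xi\sim\mathcal N(0,1)$.

*Proof.* Let $z$ be uniform on $\mathbb S^{N-1}$. Let $\nu$ be the signed measure on $2\times N$ matrices with density $V\mapsto\mathbb E_zh_\theta(Vz)$ relative to the standard Gaussian measure. For unit $x$, the image of $\nu$ under $V\mapsto Vx$ has relative density $\mathbb E_z\mathcal M_{z^Tx}h_\theta$. For even $d$,
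$$\mathbb E(z^Tx)^d=\prod_{j=1}^n\frac{2j-1}{d+2j-1},$$
which is the reciprocal of the eigenvalue of $\mathcal A_n$. As $f_\theta$ is even, this density equals $f_\theta$.

If $h_\theta\ge0$, then $\nu$ is a probability measure under which $Vx$ has standard normal margins and copula $\mathcal F_\theta$ for all unit $x$. The rows are standard Gaussian by the Cramér–Wold theorem.

Conversely, let $V$ realize $\theta$, and take a unit vector $w'\perp w$. The law of $V$ and the measure $\nu$ have the same images under all maps $V\mapsto w'^TVx$. By uniqueness of Fourier transforms, they have the same image under $V\mapsto V^Tw'$. For $\nu$, this image has a continuous density relative to the Gaussian measure, with value $\mathbb Eh_\theta(\xi w)$ at the origin. That value must be nonnegative. ∎

The next lemma shows that these two conditions change at the same scale. It and Lemma 11 are proved in Appendix C.

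**Lemma 10.** Let $\theta=-\tau\sqrt n\,2^{-n}$ with $\tau\ge0$, and let $\varepsilon_n=n^{3/2}(15/16)^n$. There are absolute constants $c_0,C_0>0$ and unit vectors $w_n$ such that, whenever $\tau^2\varepsilon_n\le c_0$,
$$\inf h_\theta\ge1-C_0\tau-C_0\tau^2\varepsilon_n,\qquad\mathbb Eh_\theta(\xi w_n)\le1-c_0\tau+C_0\tau^2\varepsilon_n.$$

**Lemma 11.** $\sup\mathcal T_N\to0$ as $N\to\infty$.

**Theorem 12.** There are absolute constants $c,C,N_0>0$ with the following properties.

1. For every $N\ge2$, if $|\theta|\le c\sqrt N\,2^{-N/2}$, then $\theta\in\mathcal T_N$.
2. For every $N\ge N_0$, if $\theta\in\mathcal T_N$, then $|\theta|\le C\sqrt N\,2^{-N/2}$.

*Proof.* By monotonicity, it suffices to treat $N=2n+1$. The sequence $\varepsilon_n$ is bounded. So Lemma 10 gives $h_\theta\ge0$ for all $\tau$ below an absolute constant. Lemma 9 and the symmetry of $\mathcal T_N$ prove (1).

Put $\tau_0=3/c_0$ and $\theta_n=\tau_0\sqrt n\,2^{-n}$. Since $\varepsilon_n\to0$, Lemmas 9 and 10 give $n_0$ such that $\mathcal T_{2k+1}$ does not meet $[\theta_k,2\theta_k]$ for $k\ge n_0$. Consecutive intervals overlap, because $2\theta_{k+1}\ge\theta_k$. By monotonicity, $\mathcal T_{2n+1}$ does not meet $[\theta_n,2\theta_{n_0}]$. For large $n$, Lemma 11 excludes all larger values. This proves (2). ∎

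## 5 Examples about the hypotheses

**Example 1 (singular scale matrices).** Let $U$ have copula $G_\kappa$, and put $v_i=\mu_i+\Phi^{-1}(U_i)a_i$ with fixed vectors $a_i$. Then $C_x=G_\kappa$ whenever all $a_i^Tx>0$. So Theorem 4 fails for rows of rank one. In particular, it does not affect models with only a random right-hand side.

**Example 2 (finitely many decisions).** Let the columns of $V$ be independent, with standard normal margins and copulas $G_{\kappa_1},\dots,G_{\kappa_N}$. The rows are standard Gaussian, and $C_{e_j}=G_{\kappa_j}$ at the coordinate vectors. So the segment in Theorem 4 cannot be replaced by its endpoints.

**Example 3 (non-Archimedean copulas).** Let $V$ be jointly Gaussian with $\operatorname{Cov}(v_i,v_j)=\rho_{ij}\Sigma$, where $(\rho_{ij})$ is a correlation matrix. Then $C_x$ is the same Gaussian copula for all $x\neq0$, in every dimension. So strong dependence that does not vary with $x$ is possible outside the Archimedean class.

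## 6 Conclusion

A matrix with elliptical rows, or with GH rows with $\chi,\psi>0$, cannot have nontrivial Gumbel–Hougaard copulas along a segment joining independent decisions. For Gaussian rows under the hypotheses of Theorem 8, the only Archimedean alternative is a constant Frank copula between two rows. Its largest parameter has order $\sqrt N\,2^{-N/2}$.

Two cases remain open. Theorem 6 does not cover skewed GH rows with $\chi\psi=0$. Theorem 8 does not cover arbitrary decision-dependent generators on domains without the origin in their interior.

## Appendix A Proofs for Section 2

*Proof of Lemma 1.* For $\operatorname{Re}\kappa>0$ and $0\le\rho\le1$, the number $1+\rho^{1/\kappa}$ has positive real part. So $w_\kappa(\rho)$ is holomorphic in $\kappa$ and jointly continuous. On a small disc around $\kappa_0$, we therefore have $\operatorname{Re}w_\kappa\ge-\frac12$ and $|w_\kappa(\rho)|\le C\rho^\delta$ for some $\delta\in(0,1]$. Using (4) and $t\le(1+s)(1-e^{-t})$,
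$$|\Delta_\kappa|\le Ce^{-s/2}s^{1-\delta}t^\delta\le C(1+s)e^{-s/2}(1-e^{-t})^\delta.$$
Finally, $e^{-s}\le\sqrt{uv}$ and $1-e^{-t}\le\sqrt{(1-u)(1-v)}$. ∎

*Proof of Lemma 2.* (1) The function $F_i(1-F_i)$ decays faster than every power. So Lemma 1 provides an integrable majorant on a complex neighborhood of each $\kappa_0$.

(2) For $y\ge0$, the function $\kappa\ln(1+e^{-y/\kappa})$ has positive derivative in $\kappa$. Hence $\partial_\kappa\Delta_\kappa>0$ on the open square. There, $\Delta_\kappa\downarrow0$ as $\kappa\downarrow0$ and $\Delta_\kappa\uparrow M$ as $\kappa\uparrow\infty$. For $C\ne M$, the integral $\iint(M-C)(F_1,F_2)$ is positive and finite. It is less than $d_1(\infty)$, because $M-C$ vanishes on the boundary and $C(u,v)>0$ for $u+v>1$.

(3) The values at $\kappa=1$ follow from (7). Next,
$$\Delta_2-\Delta_1=uv\big(1-e^{-2\sqrt{\ln u\,\ln v}}\big).$$
We claim that, for $\frac12<u<1$ and $0<v<1$, this is strictly larger at $(u,v)$ than at $(1-u,v)$. As $(1-e^{-y})/y$ decreases, it suffices to show that $-u^2\ln u>-(1-u)^2\ln(1-u)$. This holds because $-u\ln u/(1-u)$ is strictly increasing. Pairing $a$ with $-a$ in the integral gives $d_2(2)>d_2(1)=0$.

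(4) For $\kappa\le1$, Hölder's inequality and $\Delta_\kappa\le\Delta_1$ give
$$|d_2(\kappa)|\le2\Big(\iint a^4\Delta_1(F_1,F_2)\Big)^{1/4}d_1(\kappa)^{3/4}.$$

(5) For $\varepsilon,\delta\in(0,\frac12]$ put
$$A(\varepsilon,\delta)=\Delta_\kappa(\varepsilon,\delta)+\Delta_\kappa(\varepsilon,1-\delta)-\Delta_\kappa(1-\varepsilon,1-\delta)-\Delta_\kappa(1-\varepsilon,\delta).$$
We show that $A>0$ for all $\delta$ when $\varepsilon$ is small. Let $s\ge t\ge\ln2$ be the numbers $-\ln\varepsilon$ and $-\ln\delta$ in decreasing order. Bound the first term by (5), drop the second, and bound the third by (6). By (5), the fourth is at most $\delta(2\varepsilon)^{1+q}|\ln\delta|^{-q}$. Since $\varepsilon\delta=e^{-s-t}$ and $st=\ln\varepsilon\ln\delta$, we obtain, uniformly in $\delta$,
$$\frac{A(\varepsilon,\delta)}{e^{-s}(t/s)^q}\ge1-e^{-c_\kappa t}-\kappa\Big(\frac{se^{-s}}{te^{-t}}\Big)^q-O\big(|\varepsilon\ln\varepsilon|^q\big).$$

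Choose $t_0\ge1$ with $1-e^{-c_\kappa t_0}>\kappa$. If $t\ge t_0$, then $se^{-s}\le te^{-t}$, and the right side is at least $1-e^{-c_\kappa t_0}-\kappa-o(1)$. If $t\le t_0$, then $s\ge-\ln\varepsilon\to\infty$, and the right side is at least $1-2^{-c_\kappa}-o(1)$. Both bounds are positive for small $\varepsilon$.

For even $j$,
$$-d_j(\kappa)=\int_0^\infty ja^{j-1}H(a)\,da,\qquad H(a):=\int_0^\infty A(F_1(-a),F_2(-b))\,db.$$
The function $H$ is bounded. Choose $a_0$ so that $F_1(-a_0)$ is positive and sufficiently small. Then $H\ge0$ on $[a_0,\infty)$, and $H>0$ on some interval $[a_1,a_2]$ with $a_1>a_0$. Hence
$$-d_j(\kappa)\ge ja_1^{j-1}\int_{a_1}^{a_2}H-a_0^j\sup|H|,$$
which is positive for large $j$. ∎

## Appendix B Proofs for Section 3

*Proof of Lemma 5.* We omit the index $i$. The modified Bessel function $K_\nu$ satisfies
$$\int_0^\infty w^{\nu-1}e^{-(A/w+Bw)/2}dw=2(A/B)^{\nu/2}K_\nu(\sqrt{AB}).$$
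Implicit differentiation therefore gives $T(a,\phi_0)=a$ and
$$\partial_\phi T=\sqrt{\frac AB}\;\frac{K_{\lambda+1/2}(\sqrt{AB})}{K_{\lambda-1/2}(\sqrt{AB})},\qquad A=\chi+T^2,\quad B=\psi+\phi^2.\tag{12}$$

There is $\delta\in(0,1)$, independent of real $a$, such that $A/(\chi+a^2)$ and $B/(\psi+\phi_0^2)$ lie within $\frac12$ of $1$ on the polydisc
$$|T-a|\le\delta(1+|a|),\qquad|\phi-\phi_0|\le\delta.$$
On this polydisc, $z=\sqrt{AB}$ satisfies $|\arg z|\le\pi/6$ and $|z|\ge\sqrt{\chi\psi}/2$. In this region $K_\nu$ has no zeros, and $K_\nu(z)\sim\sqrt{\pi/(2z)}\,e^{-z}$ at infinity. So the right side of (12) is holomorphic and bounded by $C(1+|a|)$.

Apply Cauchy's existence theorem for holomorphic differential equations. For initial values within $\frac\delta2(1+|a|)$ of $a$ and for $|\phi-\phi_0|<\min(\delta,\delta/(2C))$, the solution is jointly holomorphic and satisfies $|T-a|\le\delta(1+|a|)$. Cauchy's estimate in the initial value gives $|\partial_aT|\le2$. ∎

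## Appendix C Proofs for Section 4

*Proof of Lemma 10.* Constants $c,C$ are absolute and may change from line to line. Put $a_n=n!/\prod_{j=1}^n(j-\frac12)$, so that $a_n\asymp\sqrt n$. For a polynomial $f$ in $\Phi(y_1),\Phi(y_2)$, comparison of Hermite expansions gives
$$\mathcal A_nf=a_n\frac{(-1)^n}{n!}\,\partial_\zeta^n\big[\zeta^{-1/2}\mathcal M_{\zeta^{-1/2}}f\big]_{\zeta=1+}.\tag{13}$$

With $E(t)=(1-e^{-t})/t$, the Frank density is
$$c_\theta(u,v)=\frac{E(\theta)\,e^{-\theta u-\theta v}}{[E(\theta)-\theta uv\,E(\theta u)E(\theta v)]^2}.$$
This is a holomorphic function of $(\theta,\theta u,\theta v,\theta uv)$ near the origin. Hence, for small $\theta$,
$$c_\theta=1+\tfrac\theta2(2u-1)(2v-1)+\sum_{k\ge2}\theta^kp_k(u,v),$$
with convergence of all derivatives. Here $p_k$ has degree at most $k$ in each variable, and the absolute values of its coefficients sum to at most $C^k$.

*Step 1: terms with $k\ge2$.* For $j\le k$ and independent standard normal variables $Z_i$,
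$$\mathcal M_{\zeta^{-1/2}}\Phi^j(a)=\mathbb P\big(\sqrt\zeta Z_i-\sqrt{\zeta-1}\,Z_0\le a,\ i=1,\dots,j\big).$$
The covariance matrix here has eigenvectors independent of $\zeta$. Its eigenvalues are $\zeta$ and $1+(j+1)(\zeta-1)$. On the complex disc $|\zeta-1|\le4/(5(k+1))$, each eigenvalue $\ell$ satisfies $|\ell-1|\le\frac45$, and so
$$\int_{\mathbb R}\big|(2\pi\ell)^{-1/2}e^{-t^2/(2\ell)}\big|\,dt=\Big(\frac{|\ell|}{\operatorname{Re}\ell}\Big)^{1/2}\le\Big(\frac53\Big)^{1/2}.$$
The probability therefore extends holomorphically to this disc, with modulus at most $(5/3)^{k/2}$.

For $k\ge2$ we have $5(k+1)/4\le(15/4)^{k/2}$. Cauchy's estimate in (13) bounds the contribution of $\theta^kp_k$ to $h_\theta$ by $2a_n\big(C|\theta|(15/4)^{n/2}\big)^k$. If $\tau^2\varepsilon_n$ is below an absolute constant, the sum over $k\ge2$ is at most $C\tau^2\varepsilon_n$.

*Step 2: upper bound for the linear term.* Let $g(a,b)=(2\Phi(a)-1)(2\Phi(b)-1)$ and $\zeta=1-\omega/2$. Then
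$$\mathcal M_{\zeta^{-1/2}}g(a,b)=\frac1{\pi^2}\int_{\mathbb R^2}\frac{\sin(as_1)\sin(bs_2)}{s_1s_2}\,e^{-(1-\omega)\|s\|^2/2}\,ds.$$
The coefficient of $\omega^k$ is
$$g_k(a,b)=\frac2\pi\,\mathbb E\,\frac{\sin(aY_1)\sin(bY_2)}{Y_1Y_2},$$
where $Y$ is rotation invariant and $\|Y\|^2/2$ has the Gamma$(k+1)$ law. Let $\beta_j$ be the Taylor coefficients of $(1-\omega/2)^{-1/2}$. Then $\beta_0=1$ and $0<\beta_j\le2^{-j}$. By (13),
$$\mathcal A_ng=a_n2^n\sum_{k=0}^n\beta_{n-k}\,g_k.\tag{14}$$

We claim that $|g_k|\le C/(k+1)$. We have $|g_0|\le1$, and $\mathbb E\|Y\|^{-2}=1/(2k)$ for $k\ge1$. So it suffices to bound, uniformly in $A,B>0$,
$$\int_0^{\pi/2}\frac{\sin(A\cos t)\sin(B\sin t)}{\cos t\,\sin t}\,dt=\mathcal I(A,B)+\mathcal I(B,A),$$
where
$$\mathcal I(A,B):=\int_0^1\sin\big(A\sqrt{1-y^2}\big)\frac{\sin By}y\,dy.$$

We use the standard splitting for oscillatory singular integrals. Let $y_0=\min(1,A^{-1/2})$. On $[0,y_0]$, replacing the first sine by $\sin A$ costs at most $Ay_0^2/2\le\frac12$, and the remaining sine integral is bounded.

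On $[y_0,1)$, the phases $A\sqrt{1-y^2}\pm By$ have second derivative at least $A$ in absolute value. Van der Corput's lemma [14, Chapter VIII] states that $|\int e^{i\varphi}|\le8A^{-1/2}$ on any interval where $|\varphi''|\ge A$. Integration by parts against $1/y$ bounds this part by $CA^{-1/2}/y_0\le C$ when $y_0<1$. This proves the claim, and (14) yields
$$|\mathcal A_ng|\le C\,2^n/\sqrt n.$$

*Step 3: lower bound for the linear term.* Take $w_n=(\alpha_1,\alpha_2)$ with $\alpha_1=(2n)^{-1/2}$ and $\alpha_2=(1-\alpha_1^2)^{1/2}$. Since $\mathbb E[\sin(\xi s)\sin(\xi t)]=e^{-(s^2+t^2)/2}\sinh(st)$,
$$\mathbb Eg_k(\xi w_n)\ge\frac2\pi\,\alpha_1\alpha_2\,\mathbb Ee^{-(\alpha_1^2Y_1^2+\alpha_2^2Y_2^2)/2}>0.$$
For $k=n$, we have $\mathbb E\|Y\|^2\le4n$. By Markov's inequality and rotation invariance, the event $\{\|Y\|^2\le8n,\ |Y_2|\le1\}$ has probability at least $c/\sqrt n$. On this event the exponential is at least $e^{-5/2}$. Hence $\mathbb Eg_n(\xi w_n)\ge c/n$, and (14) gives
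$$\mathbb E\,\mathcal A_ng(\xi w_n)\ge c\,2^n/\sqrt n.$$

By Step 1, $|h_\theta-1-\frac\theta2\mathcal A_ng|\le C\tau^2\varepsilon_n$. Steps 2 and 3 now give the two inequalities. ∎

*Proof of Lemma 11.* We use the Gaussian mixture argument behind [3, 4]. Suppose that $\theta_j\in\mathcal T_{N_j}$, $N_j\to\infty$ and $\theta_j\to\theta\in(0,\infty]$. Let $Y_j$ be the realizing matrix if $\theta<\infty$. If $\theta=\infty$, let $Y_j$ have rows $v_1$ and $\theta_j(v_2-v_1)$.

The law of $Y_jx$ is the same for all unit $x$, and it converges to the law of a pair $(\xi,\eta)$ with $\xi$ standard normal. For finite $\theta$, this pair has standard normal margins and copula $\mathcal F_\theta$. For $\theta=\infty$, the limit
$$\partial_1\mathcal F_{\theta_j}(u,u+t/\theta_j)\to(1+e^{-t})^{-1}$$
shows that $\eta=\Lambda/\Phi'(\xi)$, with $\Lambda$ logistic and independent of $\xi$.

Let $Z_j$ be a standard Gaussian vector in $\mathbb R^{N_j}$, independent of $Y_j$. Since $\|Z_j\|/\sqrt{N_j}\to1$, the vectors $Y_jZ_j/\sqrt{N_j}$ have the same limit law. They are mixtures of centered Gaussians with covariance matrices $Y_jY_j^T/N_j$. These matrices are tight because the mixtures are, and their first diagonal entry tends to $1$. Along a subsequence we obtain
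$$(\xi,\eta)\overset d=(\xi,\ B\xi+B'\xi'),$$
where $\xi'$ is standard normal and $(B,B')$, $\xi$, $\xi'$ are independent.

If $\theta<\infty$, then $r_\theta(a)=a\,\mathbb EB$. As $r_\theta$ is bounded, it vanishes, which contradicts $m_1(\theta)>0$. If $\theta=\infty$, the representation gives $\mathbb P(|\eta|\le\xi^2\mid\xi>R)\to1$ as $R\to\infty$. But $\eta=\Lambda/\Phi'(\xi)$ gives the limit $0$. ∎
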